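# DYNAMIC STOCHASTIC APPROXIMATION AND LI–YORKE CHAOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The root of an unknown regression function moves in a known compact set according to $\theta_{n+1}=g(\theta_n)+v_n$. The regression functions satisfy Robbins–Monro conditions uniformly in time, and the noise has bounded conditional variance. Let $g$ be a continuous map of an interval and let $v_n=0$. We prove that some procedure converges to the root with probability one and in mean square, for every initial root, if and only if $g$ is not chaotic in the sense of Li and Yorke. One procedure, which does not use $g$, serves for all nonchaotic trends.

In any dimension, exact conditions on continuous trends are found for two further problems. The first concerns time-varying trends with $v_n=0$, observed at arbitrary prescribed times. The second concerns a fixed trend with arbitrary $v_n\to0$. For Lipschitz trends on an interval we also determine when fluctuations $v_n=o(a_n)$ can be tolerated for every Robbins–Monro gain sequence $\{a_n\}$.

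*AMS 2020 subject classifications.* Primary 62L20; Secondary 37E05, 62M20.

*Key words and phrases.* Stochastic approximation, moving root, convergence with probability one, Li–Yorke chaos, chain recurrence.

## 1. Introduction

Dupač [8] adapted the method of Robbins and Monro [21] to a root with a linear trend. Uosaki [24] allowed a known nonlinear trend,

$$\theta_{n+1}=g_n(\theta_n)+v_n. \tag{1}$$

He obtained convergence with probability one and in mean square when $v_n$ is small relative to the gains and the Lipschitz constants $\gamma_n$ of $g_n$ satisfy

$$\textstyle\sum_n(\gamma_n-1)^+<\infty. \tag{2}$$

For a fixed map $g$, condition (2) forbids any expansion of distances. Other sufficient conditions and error bounds were given by Ruppert [22], Chen and Uosaki [6], and Belitser and Serra [2]. Hall and Willett [11] obtained regret bounds for nonexpansive trends.

Limitations are known for the simpler problem of observing an orbit in additive noise. Lalley [13] and Lalley and Nobel [14] showed that an abundance of homoclinic pairs, as in hyperbolic systems, prevents the removal of Gaussian noise. McGoff and Nobel [18] showed that models of zero topological entropy can be fitted consistently by least squares. These results concern losses averaged over time. As far as we know, the trends for which the error itself can be made to tend to zero have not been characterized. We take up this question for roots confined to a compact set.

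In Section 2 we construct a procedure which converges, in any dimension, whenever the possible trajectories form a separable family. For $v_n=0$ this condition is also necessary, if convergence is required along every prescribed sequence of observation times.

Section 3 contains the main result. For a fixed continuous map of an interval, with $v_n=0$ and an observation at every step, convergence is attainable exactly when the map is not Li–Yorke chaotic. For a chaotic map no estimate is consistent for all initial roots, even with a known linear regression and arbitrarily small Gaussian noise. In particular, zero entropy is not sufficient.

In Section 4 we give exact conditions for a fixed trend with fluctuations $v_n$. We first treat all $v_n\to0$ in any dimension. We then treat fluctuations of the size allowed in [24], for Lipschitz maps of an interval.

## 2. Convergence under a separable trend

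Let $X\subset R^d$ be compact and let $D$ be its convex hull. We choose the scale so that $D$ has diameter at most one. The maps $g_n:X\to X$ are continuous. A *trajectory* is a nonrandom sequence $\theta=(\theta_n)$ in $X$ satisfying (1). The target level of the regression is taken to be zero.

A *procedure* chooses $x_n\in D$ as a measurable function of $y_1,\dots,y_{n-1}$ and observes

$$y_n=M_n(x_n)+w_n .$$

The observations are adapted to a filtration $\{\mathcal F_n\}$. The measurable functions $M_n:D\to R^d$ and the noise are subject only to the following conditions, whose constants are unknown.

**C1** *There is $K_1>0$ such that $|M_n(x)|\le K_1$ for all $n$ and all $x\in D$.*

**C2** *For each $\varepsilon>0$ there is $\kappa(\varepsilon)>0$ such that, for all $n$,*

$$\langle M_n(x),x-\theta_n\rangle\ge\kappa(\varepsilon)\quad\text{whenever } x\in D,\ |x-\theta_n|\ge\varepsilon .$$

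**C3** *$E(w_n\mid\mathcal F_{n-1})=0$ and $E(|w_n|^2\mid\mathcal F_{n-1})\le\sigma^2<\infty$.*

A procedure *tracks* $\theta$ if $x_n-\theta_n\to0$ with probability one whenever C1–C3 hold. Convergence in mean square then follows, since $D$ is bounded. A family of trajectories is *trackable* if one procedure tracks all its members.

For the converse statements we use the model $M_n(x)=x-\theta_n$ with independent $N(0,\tau^2I_d)$ errors. Whatever the design, the data are then equivalent to the independent variables $x_k-y_k\sim N(\theta_k,\tau^2I_d)$. A family is *estimable* if, for some $\tau>0$, there are estimates $\hat\theta_n$, based on the first $n$ of these variables, such that $\hat\theta_n-\theta_n\to0$ in probability for every member. A trackable family is estimable.

For two sequences put

$$\rho(\xi,\theta)=\limsup_{n\to\infty}|\xi_n-\theta_n| .$$

**The procedure.** Let $\Xi$ be a nonempty countable set of sequences in $D$. Enumerate as $(\xi^j,\varepsilon_j,\lambda_j)$, $j\ge1$, all triples with $\xi\in\Xi$ and $\varepsilon,\lambda\in\{1/2,1/3,\dots\}$. The procedure keeps an integer $m$ and positive weights $W_j$. Initially $m=1$ and $W_j=2^{-j}$.

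At time $n$, let $x_n$ be the point of least norm among the minimizers in $D$ of the convex function

$$\tfrac12\sum_jW_j\lambda_j\big[(|x-\xi_n^j|-\varepsilon_j)^+\big]^2 . \tag{3}$$

After observing $y_n$, put

$$h_{nj}=\Big(1-\frac{\varepsilon_j}{|x_n-\xi^j_n|}\Big)^+(x_n-\xi_n^j),\qquad t_{nj}=\frac{\lambda_j}{m}\langle y_n,h_{nj}\rangle ,$$

with $h_{nj}=0$ if $x_n=\xi_n^j$. Multiply $W_j$ by

$$G_{nj}=1+t_{nj}+\tfrac12t_{nj}^2-\tfrac12\lambda_j^2|h_{nj}|^2\ \ge\ \tfrac38 . \tag{4}$$

If the sum of the weights now exceeds 2, increase $m$ by one and reset each $W_j$ to $2^{-j}$.

The choice (3) applies the idea of Blackwell approachability [3] and defensive forecasting [25]. As with the specialists of [9], a candidate takes part only at certain times, here those at which it disagrees with $x_n$. The polynomial $1+t+t^2/2$ is taken from Catoni [5].

**THEOREM 1.** *This procedure tracks every $\theta$ with $\inf_{\xi\in\Xi}\rho(\xi,\theta)=0$.*

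**PROOF.** Projection onto $D$ does not increase the distance to any $\xi_n^j$. Hence $x_n$ minimizes the differentiable function (3) over all of $R^d$, and

$$\sum_jW_j\lambda_jh_{nj}=0 .$$

The linear terms in (4) therefore cancel, and the sum of the weights increases by at most

$$\tfrac12\Big(\frac{|y_n|^2}{m^2}-1\Big)\sum_jW_j\lambda_j^2|h_{nj}|^2 .$$

Put $K_2=K_1^2+\sigma^2$, so that $E(|y_n|^2\mid\mathcal F_{n-1})\le K_2$. Once $m^2\ge K_2$, the sum of the weights is, until the next reset, a nonnegative supermartingale starting at one. Its conditional probability of ever exceeding 2 is at most $1/2$. So with probability one there are only finitely many resets. After the last one every weight stays at most 2, and thus

$$\sup_n\sum_{k\le n}\log G_{kj}<\infty\quad\text{for every } j. \tag{5}$$

Let $A(t)=1+t+t^2/2$. We have $A\ge1/2$, $|A'|\le A$ and $A(t)A(-t)\ge1$. It follows that $|\log A(t)|\le|t|$ and $\log A(t)\ge t-t^2/2$. Dropping subscripts, we also have

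$$A(t)(1-\lambda^2|h|^2)\le G\le A(t),\qquad \lambda^2|h|^2\le1/4 .$$

Therefore

$$\log G\ge t-\tfrac12t^2-2\lambda^2|h|^2,\qquad|\log G|\le(|y|+1)|h| . \tag{6}$$

Put $H_{nj}=\sum_{k\le n}|h_{kj}|$. By (6) the conditional variance of $\log G_{nj}$ is at most $2(K_2+1)|h_{nj}|$. Moreover $\sum_n|h_{nj}|/(1+H_{nj})^2\le1$. The martingale convergence theorem and Kronecker's lemma show that, with probability one, for every $j$ with $H_{nj}\to\infty$,

$$\sum_{k\le n}\big[\log G_{kj}-E(\log G_{kj}\mid\mathcal F_{k-1})\big]=o(H_{nj}). \tag{7}$$

Fix a sample point with finitely many resets at which (7) holds, and let $m$ now denote the final value of the counter. Fix $\varepsilon\in\{1/2,1/3,\dots\}$ and write $\kappa=\kappa(\varepsilon/2)$. Choose $j$ such that

$$\varepsilon_j=\varepsilon,\qquad \rho(\xi^j,\theta)<\min\Big(\frac\varepsilon2,\frac{\kappa}{2K_1}\Big),\qquad\lambda_j(K_2+2)\le\frac{\kappa}{4m}.$$

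Suppose that $n$ is large and $h_{nj}\ne0$. Then $|x_n-\theta_n|\ge\varepsilon/2$, so C1 and C2 give $\langle M_n(x_n),x_n-\xi_n^j\rangle\ge\kappa/2$. Since $|x_n-\xi_n^j|\le1$, this implies

$$\langle M_n(x_n),h_{nj}\rangle\ge\kappa|h_{nj}|/2 .$$

The last inequality is trivial when $h_{nj}=0$. By (6), for all large $n$,

$$E(\log G_{nj}\mid\mathcal F_{n-1})\ge\lambda_j|h_{nj}|\Big(\frac{\kappa}{2m}-\lambda_j(K_2+2)\Big)\ge\frac{\lambda_j\kappa}{4m}|h_{nj}| .$$

Together with (5) and (7), this shows that $H_{nj}$ is bounded. Hence $h_{nj}\to0$, and $\limsup|x_n-\theta_n|\le3\varepsilon/2$. Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

Fix a countable dense subset of $D$, and take for $\Xi$ all periodic sequences with terms in it. We call the resulting procedure $\mathcal P^*$. It depends only on $D$. It tracks every trajectory that is a $\rho$-limit of periodic sequences.

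The next lemma combines a two-point bound, as in [13] and [14], with a category argument of the kind used in [7].

**LEMMA 1.** *Let $\theta(u)$ be trajectories indexed by a nonempty compact metric space $S$, with each $\theta_n(u)$ continuous in $u$. Suppose there are $c>0$ and $K_3<\infty$ with the following property. For every nonempty open $U\subset S$ and every $N$, there are $u,u'\in U$ and $n\ge N$ such that*

$$|\theta_n(u)-\theta_n(u')|\ge c,\qquad\sum_{k\le n}|\theta_k(u)-\theta_k(u')|\le K_3 . \tag{8}$$

*Then the family is not estimable.*

**PROOF.** Fix $\tau>0$ and estimates $\hat\theta_n$. The risk

$$r_n(u)=E_u\min(1,|\hat\theta_n-\theta_n(u)|)$$

is continuous in $u$. All distances are at most one, so (8) also bounds the sum of squared distances by $K_3$. The laws of the first $n$ observations under $u$ and $u'$ therefore satisfy $\int\min(dP_u,dP_{u'})\ge\beta$, where $\beta>0$ depends only on $K_3$ and $\tau$. Hence $r_n(u)+r_n(u')\ge c\beta$.

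It follows that each closed set $\{u:r_n(u)\le c\beta/3\text{ for all }n\ge N\}$ has empty interior. By Baire's theorem some $u$ lies in none of these sets, and for this $u$ the risk does not tend to zero. ∎

**THEOREM 2.** *Let $v_n=0$, and let $\Theta$ be the family of all trajectories of (1). The following are equivalent.*

(i) *For every sequence of observation times $n_1<n_2<\cdots$, the family $\{(\theta_{n_j})_{j\ge1}:\theta\in\Theta\}$ is trackable.*

(ii) *For every such sequence, that family is estimable.*

(iii) *$\Theta$ is separable for $\rho$.*

**PROOF.** Passing to a subsequence does not increase $\rho$. So (iii) implies (i) by Theorem 1, and (i) implies (ii).

Suppose that (iii) fails. Identify each trajectory with its initial point $u\in X$. For some $c>0$ there is an uncountable set whose points are at mutual $\rho$-distance greater than $c$. Call a subset of $X$ *rich* if it contains an uncountable set with this property.

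Let $F$ be the set of points all of whose neighborhoods are rich. A countable union of sets that are not rich is not rich, so $X\setminus F$ is not rich. Consequently

$$F\text{ is nonempty and compact, and its nonempty relatively open subsets are rich.} \tag{9}$$

Let $U_1,U_2,\dots$ run through a countable base of nonempty open subsets of $F$, each occurring infinitely often. Suppose $n_1,\dots,n_{j-1}$ have been chosen. By (9), $U_j$ contains arbitrarily close pairs $u,u'$ with $\rho(u,u')>c$. Choose a pair so close that

$$\sum_{i<j}|\theta_{n_i}(u)-\theta_{n_i}(u')|\le1 .$$

Then choose $n_j>n_{j-1}$ with $|\theta_{n_j}(u)-\theta_{n_j}(u')|>c$. Lemma 1 applies to the sampled trajectories with $S=F$ and $K_3=2$. Thus (ii) fails. ∎

**REMARK 1.** Condition (2) gives $\rho(u,u')\le\text{const}\,|u-u'|$, so it implies (iii). Condition (iii) puts no bound on the Lipschitz constants. For a fixed map it is closely related to the hereditary nonsensitivity of Glasner and Megrelishvili [10].

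## 3. Convergence on an interval

In this section $X=I=[0,1]$, $g_n=g$ and $v_n=0$. We write $g^n$ for the $n$th iterate. The map $g$ is *chaotic* in the sense of Li and Yorke [16] if there is an uncountable set in which any two distinct points satisfy

$$\liminf_n|g^n(u)-g^n(u')|=0,\qquad\limsup_n|g^n(u)-g^n(u')|>0 .$$

We use the following theorem of Smítal [23] and Janková and Smítal [12] on continuous maps $g:I\to I$.

*If $g$ is not chaotic, then for every $u\in I$ and $r>0$ there is a periodic point $u'$ with $\limsup_n|g^n(u)-g^n(u')|<r$. If $g$ is chaotic, the uncountable set above can be chosen so that all the upper limits exceed one constant $c>0$.*

**THEOREM 3.** *Let $g:I\to I$ be continuous, and let $\Theta$ be the family of its orbits. The following are equivalent.*

(i) *The procedure $\mathcal P^*$ tracks every member of $\Theta$.*

(ii) *$\Theta$ is estimable.*

(iii) *$g$ is not chaotic.*

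No observations can now be omitted. We must find orbits which separate at a late time although the sum of all their earlier distances stays bounded. For this we use the order of the line.

A *branch of order $l$* on a set $T\subset I$ is a map $\phi:T\to I$ such that $g^l\circ\phi$ is the identity and $g^s\circ\phi$ is monotone for $0\le s\le l$. A composition of branches is a branch, and the orders add.

**LEMMA 2.** (a) *For every closed interval $J$ and every $l$, there is a branch of order $l$ from $g^l(J)$ into $J$.*

(b) *Let $\phi:T\to T$ be an increasing branch of order $q\ge1$. Let $z_0\in T$ and $z_i=\phi^i(z_0)$. Then $\{z_i\}$ is monotone and, for every $i$,*

$$\sum_{k=0}^{iq}|g^k(z_{i+1})-g^k(z_i)|\le q+1 . \tag{10}$$

*The last term of this sum is $|z_1-z_0|$.*

**PROOF.** (a) By composition it suffices to take $l=1$. Move through $J$ from a point where $g$ is least to a point where it is greatest, and let $\phi(y)$ be the first point at which $g=y$. By the intermediate value theorem $\phi$ is well defined and monotone.

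(b) An orbit of an increasing map is monotone. So for each $0\le s<q$ the sequence $g^s(z_j)=g^s(\phi(z_{j-1}))$, $j\ge1$, is monotone, and its absolute increments have sum at most one. Since $g^q(z_j)=z_{j-1}$, these $q$ sums account for all terms of (10) except the last. ∎

**PROOF OF THEOREM 3.** The quoted theorem and Theorem 1 show that (iii) implies (i), and (i) implies (ii).

Suppose that $g$ is chaotic. Take $c$ from the quoted theorem, and define rich sets and $F$ as in the proof of Theorem 2, so that (9) holds. Since $\rho(g(u),g(u'))=\rho(u,u')$,

$$A\text{ is rich if and only if }g(A)\text{ is rich.} \tag{11}$$

By continuity, this gives $g(F)\subset F$.

Divide $I$ into finitely many nondegenerate closed intervals of length less than $c/2$, called cells. Every subinterval of length greater than $c$ contains a cell. We verify the hypothesis of Lemma 1 in two cases.

*Case 1: $F$ has empty interior.* Call the bounded components of $R\setminus F$ *gaps*. In each cell fix an interior point outside $F$. Only finitely many gaps contain one of these points. So there is $c'>0$ such that any two points of $F$ at distance greater than $c$ have a gap of length at least $c'$ between them.

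We first show that gaps can be pulled back. Let $u,u'\in F$, and let $(a,b)$ be a gap with $g(u)\le a<b\le g(u')$. The part of $F$ between $u$ and $u'$, ends included, is the union of two disjoint nonempty compact sets, on which $g\le a$ and $g\ge b$ respectively. A closest pair $a',b'$, one point from each set, bounds a gap.

The closure of this gap is not rich. By (11) its image is an interval that is not rich, and so has no interior point in $F$. This image contains $[g(a'),g(b')]\supset[a,b]$, and $a,b\in F$. Therefore $g(a')=a$ and $g(b')=b$.

Now let $U$ be a relatively open interval of $I$ meeting $F$, and let $N$ be given. Shrink $U$ about a point of $F$ so that $g^k(U)$ has length less than $c'$ for $k\le N$. By (9) there are $u,u'\in F\cap U$ and $n$ with $|g^n(u)-g^n(u')|>c$. Between these two images lies a gap $T_n$ of length at least $c'$.

Pulling back $n$ times, we get gaps $T_0,\dots,T_n$ such that $g$ maps the ends of $T_k$ onto the ends of $T_{k+1}$. The ends of $T_0$ lie in $F\cap U$.

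Let $m$ be the first index for which $T_m$ has length at least $c'$. Then $m>N$. The gaps $T_0,\dots,T_m$ are distinct. Indeed, each determines the next, so $T_k=T_l$ with $k<l\le m$ would give $T_{m-l+k}=T_m$, against the choice of $m$.

Distinct gaps are disjoint, so the lengths of $T_0,\dots,T_m$ have sum at most one. Thus the orbits of the ends of $T_0$ satisfy (8) with the constants $c'$ and 1. Lemma 1 applies with $S=F$.

*Case 2: $F$ has nonempty interior.* In this case all intervals considered are closed and nondegenerate. For an interval $J\subset F$, let $\mathcal G(J)$ be the set of cells contained in some $g^n(J)$, $n\ge0$. This set is nonempty by (9), and its members lie in $F$.

Choose $J$ so that $\mathcal G(J)$ has as few members as possible, and take $T\in\mathcal G(J)$. Every interval $U\subset T$ has $\mathcal G(U)\subset\mathcal G(J)$, and hence $\mathcal G(U)=\mathcal G(J)$. Thus

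$$\text{for every interval }U\subset T\text{ there is }l\text{ with }g^l(U)\supset T . \tag{12}$$

Apply (12) and Lemma 2(a) to an interval in the interior of $T$, and compose the resulting branch with itself. This gives an increasing branch $\phi$, of some order $q\ge1$, from $T$ into its interior. Let $z_0$ be an end of $T$ and put $z_i=\phi^i(z_0)$. Then $z_1\ne z_0$.

Given an interval $U\subset T$, use (12) to choose a branch $\psi:T\to U$ of some order $l$. Put $u=\psi(z_{i+1})$ and $u'=\psi(z_i)$. For each $s<l$ the sequence $g^s(\psi(z_i))$ is monotone in $i$, so it converges. Hence, for large $i$, the first $l$ distances between the orbits of $u$ and $u'$ have sum at most one.

After $l+iq$ steps these orbits are at $z_1$ and $z_0$. By (10), the sum of their distances up to then is at most $q+2$. The constants $|z_1-z_0|$ and $q+2$ do not depend on $U$, and $i$ can be arbitrarily large. Lemma 1 applies with $S=T$.

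In both cases (ii) fails. ∎

**REMARK 2.** There are chaotic $C^\infty$ maps of zero topological entropy [19]. By Theorem 3 their orbits are not estimable, so smoothness and zero entropy together do not suffice.

**REMARK 3.** A map of positive entropy, or equivalently one with a period that is not a power of 2, is chaotic [12]. A chaotic map of zero entropy has a wandering interval that is not attracted to a periodic orbit [15, Lemma 4.8 and Theorem 4.14]. Real-analytic maps have no such intervals [17]. Hence the orbits of a real-analytic $g:I\to I$ are trackable if and only if all its periods are powers of 2.

This settles the sinusoidal example $g(x)=\gamma\sin(\omega x-\varphi)$ of [24] when its coefficients are constant and $v_n=0$. Condition (2) requires $|\gamma\omega|\le1$. For $\varphi=0$, the period doublings accumulate at the numerically known value $\gamma\omega\approx2.719$.

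## 4. Convergence under unknown fluctuations

We return to a compact $X\subset R^d$, with a fixed continuous $g$, and allow $v_n\ne0$.

A *$\delta$-chain* of length $l\ge1$ is a sequence $u_0,\dots,u_l$ in $X$ with $|u_{k+1}-g(u_k)|<\delta$. A *chain component* is a maximal nonempty set in which, for every $\delta>0$, each point is joined to each point, itself included, by a $\delta$-chain in $X$. A chain component $C$ is compact and satisfies $g(C)=C$; see [1].

If $v_n\to0$, all limit points of a trajectory lie in one chain component. To see this, replace the ends of a suitable late segment of the trajectory by two given limit points.

Call $C$ *cyclic* if, for every $r>0$, it is the union of finitely many disjoint compact sets of diameter less than $r$ which $g$ permutes cyclically. This means that $C$ is a periodic orbit or an adding machine (odometer).

We need a standard decomposition of $C$, as in [1] and [20]. Fix $o\in C$, and let $p_\delta$ be the greatest common divisor of the lengths of the $\delta$-chains from $o$ to $o$. Every $u\in C$ can be joined back to $o$, so all $\delta$-chains from $o$ to $u$ have the same length $\pi_\delta(u)$ modulo $p_\delta$.

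The function $\pi_\delta$ is locally constant and satisfies $\pi_\delta(g(u))=\pi_\delta(u)+1$. Its level sets form a partition of $C$, which is refined as $\delta$ decreases. Call a maximal set on which every $\pi_\delta$ is constant a *fibre*. Fibres are compact and have the following properties.

(F1) The map $g$ takes each fibre onto a fibre and permutes the fibres. This follows from $g(C)=C$ and the formula for $\pi_\delta\circ g$.

(F2) Two points of a fibre can be reached from $o$ by $\delta$-chains of equal length, for every $\delta$. Indeed, every large multiple of $p_\delta$ is the length of a $\delta$-chain from $o$ to $o$.

(F3) If $C$ is not cyclic, some fibre has at least two points. Otherwise, by compactness, the largest diameter of a level set of $\pi_\delta$ would tend to zero with $\delta$.

**THEOREM 4.** *Let $g:X\to X$ be continuous, and let $\Theta$ be the family of all trajectories with $v_n\to0$. The following are equivalent.*

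(i) *The procedure $\mathcal P^*$ tracks every member of $\Theta$.*

(ii) *$\Theta$ is estimable.*

(iii) *Every chain component of $g$ is cyclic.*

**PROOF.** Assume (iii). Let $C$ be the component containing the limit points of $\theta\in\Theta$, and let $u_n$ be a point of $C$ nearest to $\theta_n$. Then $u_n-\theta_n\to0$ and $u_{n+1}-g(u_n)\to0$.

Divide $C$ into cyclically permuted compact pieces of diameter less than $r$. The pieces are at positive distance from each other, so $u_n$ eventually visits them in cyclic order. Thus $\theta$ is within $\rho$-distance $r$ of a periodic sequence. Theorem 1 gives (i), and (i) implies (ii).

Suppose now that (iii) fails but consistent estimates $\hat\theta_n$ exist. By (F3), some component has a fibre containing points $a\ne b$. Put $c=|a-b|/4$. We construct a trajectory in stages, starting at $o$ and returning to $o$ at the end of each stage.

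At stage $j$ put $\delta=1/j$. By (F2), choose $\delta$-chains of a common length $l$ from $o$ to $a$ and from $o$ to $b$. Extend the path already constructed to a trajectory $\theta'\in\Theta$ by appending, for $k=1,2,\dots$, a $(\delta/k)$-chain from $o$ to $o$.

Take a late time $s$ with $\theta'_s=o$, and put $n=s+l$. One of $a,b$ is at distance at least $2c$ from $\theta_n'$. Let $\theta$ follow $\theta'$ until time $s$, then the chosen chain to that point, and then a $\delta$-chain back to $o$.

We have $\sum_{k\le n}|\theta_k-\theta_k'|^2\le l$. The Schwarz inequality, applied to the Gaussian likelihood ratio, gives

$$P_\theta(|\hat\theta_n-\theta_n|<c)\le e^{l/(2\tau^2)}\,P_{\theta'}(|\hat\theta_n-\theta_n'|\ge c)^{1/2}.$$

By consistency at $\theta'$, we can take $s$ so large that the right side is at most $1/2$. Later stages do not affect this bound.

The completed trajectory has $v_n\to0$, yet its error is at least $c$ with probability at least $1/2$ at infinitely many times. This is a contradiction. ∎

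**REMARK 4.** For an interval map with finitely many periodic points, every chain component is a periodic orbit [4]. Such a trend can therefore be tracked under any fluctuations $v_n\to0$, however slowly they decrease.

The identity map of $I$ violates (iii), so it needs a known bound on $v_n$. Call a positive sequence $\{a_n\}$ a *gain sequence* if $\sum a_n=\infty$ and $\sum a_n^2<\infty$. The assumption in [24] is $v_n=o(a_n)$. Let $\Theta(a)$ denote the family of trajectories that satisfy it.

**THEOREM 5.** *Let $g:I\to I$ be Lipschitz, with any constant $\gamma$. The following are equivalent.*

(i) *$\Theta(a)$ is trackable for every gain sequence.*

(ii) *$\Theta(a)$ is estimable for every gain sequence.*

(iii) *Every chain component of $g$ is cyclic or is fixed pointwise by an iterate of $g$.*

*The procedure in* (i) *can be chosen to depend only on $\{a_n\}$.*

**PROOF.** Clearly (i) implies (ii). Steps 1–3 show that (iii) implies (i), and Steps 4–6 that (ii) implies (iii).

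*Step 1: approximation of the trajectory.* Let $\theta\in\Theta(a)$ and $r>0$. We claim that there are $p$, $K_4$ and a sequence $\xi$ in $I$ such that

$$\rho(\xi,\theta)\le r,\qquad|\xi_{n+p}-\xi_n|\le K_4\sum_{k=n}^{n+p-1}|v_k|\quad\text{for large }n. \tag{13}$$

Let $C$ be the component containing the limit points of $\theta$. If $C$ is cyclic, the proof of Theorem 4 gives a periodic $\xi$.

Otherwise some $g^p$ is the identity on $C$. The Lipschitz condition gives

$$|\theta_{n+p}-g^p(\theta_n)|\le K_4\sum_{k=n}^{n+p-1}|v_k| ,$$

and hence $\theta_{n+p}-\theta_n\to0$. The limit points of $\theta$ along a residue class modulo $p$ thus form an interval $[s,t]\subset C$, possibly a single point.

If $t-s\le2r$, let $\xi_n=(s+t)/2$ on this class. If $t-s>2r$, let $\xi_n$ be the projection of $\theta_n$ onto $[s+r,t-r]$. When $\theta_n\in[s,t]$, the second inequality in (13) holds because $g^p(\theta_n)=\theta_n$. When $\theta_n\notin[s,t]$ and $n$ is large, $\xi_{n+p}=\xi_n$. This proves the claim.

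*Step 2: the procedure.* Divide time into consecutive blocks $B_1,B_2,\dots$, grouped into stages. Stage $k$ consists of finitely many blocks of length $k!$. For $k\ge2$, let it begin at a time $N_k$ so late that

$$k!\,(k+1)!\sum_{n\ge N_k}a_n^2\le4^{-k}. \tag{14}$$

Put $b_i=\sum_{n\in B_i\cup B_{i+1}}a_n$, so that $\sum b_i=\infty$. By the Schwarz inequality and (14),

$$k!\sum_{B_i\text{ in stage }k}b_i^2\le4^{1-k}\qquad(k\ge2). \tag{15}$$

For $n\in B_{i+1}$, let $n^-$ be the unique time in $B_i$ congruent to $n$ modulo the length of $B_i$. Put $x_1=0$, and let $x_n$ be the projection onto $I$ of

$$x_{n^-}-b_iy_{n^-}.$$

Thus a Robbins–Monro process runs on each residue class, and the classes are split from time to time.

*Step 3: convergence.* Call a sequence $n_i\in B_i$ with $(n_{i+1})^-=n_i$ a *line*. Every time belongs to a line. Within stage $k$ a line follows one of the $k!$ residue classes.

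Let $Z_k$ be the largest absolute partial sum of the terms $b_iw_{n_i}$ in stage $k$, over all these classes. Doob's inequality and (15) give $EZ_k^2\le4^{2-k}\sigma^2$ for $k\ge2$, so $\sum Z_k<\infty$ with probability one. On this event,

$$\sum_{j=s}^{i}b_jw_{n_j}\to0\quad\text{as }s\to\infty,\text{ uniformly in }i\ge s\text{ and in the line.} \tag{16}$$

Fix $\varepsilon>0$, write $\kappa=\kappa(\varepsilon/2)$, and take $\xi$ from (13) with $r<\varepsilon/2$. Along a line put $e_i=x_{n_i}-\xi_{n_i}$. For large $i$, $p$ divides $n_{i+1}-n_i$, so (13) gives $\xi_{n_{i+1}}-\xi_{n_i}=o(b_i)$. Also $b_i\to0$.

Hence there is $i_0$, the same for all lines, from which on the sums in (16) have absolute value at most $\varepsilon$ and

$$|\xi_{n_i}-\theta_{n_i}|\le\varepsilon/2,\qquad|\xi_{n_{i+1}}-\xi_{n_i}|\le\kappa b_i/2,\qquad|e_{i+1}-e_i|\le\varepsilon .$$

Suppose that $i_0\le s\le i$ and $e_s,\dots,e_i\ge\varepsilon$. At these times $M_n(x_n)\ge\kappa$ by C2. The projection cannot have increased $x_n$, because $x_n>0$. Therefore

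$$e_i\le e_s+\varepsilon-\frac\kappa2\sum_{j=s}^{i-1}b_j .$$

For large $i$, uniformly in the line, this excludes $s=i_0$. The least possible $s$ then has $e_{s-1}<\varepsilon$, so $e_s<2\varepsilon$ and $e_i\le3\varepsilon$. The lower bound is symmetric. Thus $\limsup|x_n-\theta_n|\le4\varepsilon$, which proves (i).

*Step 4: two orbits with a nearly common past.* Suppose that a component $C$ violates (iii). We claim that there are backward orbits $\{u_{-k}\}$ and $\{u'_{-k}\}$ of $g$ in $C$ with

$$u_0\ne u_0',\qquad\sum_{k\ge0}|u_{-k}-u'_{-k}|<\infty . \tag{17}$$

Write $[Q]$ for the convex hull of a fibre $Q$. By induction on the length, the end points of the $\delta$-chains of a given length from $o$ form an interval. So by (F2), each $u\in[Q]$ is reached from $o$, for every $\delta$, by a $\delta$-chain of the same length as one reaching $Q$. If also $g(u)\in C$, then $u$ can be joined back to $o$. Consequently

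$$u\in[Q]\text{ and }g(u)\in C\quad\text{imply}\quad u\in Q . \tag{18}$$

In particular, distinct fibres have disjoint hulls.

By (F3), choose a fibre $Q$ with at least two points. Suppose that $Q$ is not periodic under the permutation (F1). Take any backward orbits in $C$ of two of its points. At each time they lie in a common fibre, and these fibres are distinct. The sum in (17) is then at most one.

Suppose instead that $g^p(Q)=Q$. Then every $p_\delta$ divides $p$, so the partitions stabilize and $C=\bigcup_{s<p}g^s(Q)$. For each fibre $Q'$, Lemma 2(a) applied to $[Q']$ gives a branch of order one on $g(Q')$, whose values lie in $Q'$ by (18). Composing these branches twice around the cycle gives an increasing branch $\phi:Q\to Q$ of order $2p$.

If $\phi$ were the identity, $g^{2p}$ would fix $C$ pointwise, contrary to assumption. So $\phi(z_0)\ne z_0$ for some $z_0\in Q$. By Lemma 2(b), the backward orbits with $u_{-2pi}=z_i$ and $u'_{-2pi}=z_{i+1}$ satisfy (17).

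*Step 5: chains of small cost.* Define the cost of a chain as the sum of the squares of its errors. We show that any two points of $C$ are joined by chains of arbitrarily small cost.

Partition $I$ into $k$ intervals of length $\delta=1/k$, and take a $\delta$-chain $q_0,\dots,q_l$ between the two points. Start at $q_0$. From $q_i$ with $i<l$, go directly to $q_{j+1}$, where $j<l$ is the last index for which $q_j$ lies in the same interval as $q_i$. The new chain has at most $k$ steps, each with error at most $(1+\gamma)\delta$. Its cost is at most $(1+\gamma)^2\delta$.

*Step 6: a family that is not estimable.* For each $j$ construct two chains $L_j^0$ and $L_j^1$ from $o$ to $o$ as follows. Both begin with the same chain from $o$ to $u_{-k-1}$. The first then follows $u_{-k},\dots,u_0$, and the second follows $u'_{-k},\dots,u_0'$. Each finally returns to $o$. By (17) and Step 5, we can choose $k$ and the connecting chains so that both costs are at most $4^{-j}$.

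For $\omega\in S=\{0,1\}^{\mathbb N}$, let $\theta(\omega)$ be the concatenation of $L_1^{\omega_1},L_2^{\omega_2},\dots$. Suppose that $\omega$ and $\omega'$ first differ at the $j$th place. Their trajectories reach $u_0$ and $u_0'$ at a common time $n\ge j$, and the sum of their distances until then is bounded by the sum in (17). By Lemma 1 the family is not estimable.

Put $\bar v_n=\sup_\omega|v_n(\omega)|$. The $j$th chain and its position in time are determined by $\omega_1,\dots,\omega_j$, so

$$\sum_n\bar v_n^2\le\sum_j2^j4^{-j}<\infty .$$

Choose positive $s_n\to\infty$ with $\sum s_n^2\bar v_n^2<\infty$. Then $a_n=n^{-1}+s_n\bar v_n$ is a gain sequence, and every $\theta(\omega)$ belongs to $\Theta(a)$. Thus (ii) fails. ∎

## 5. Concluding remarks

In each of Theorems 2–5, consistency in probability for a known linear regression with Gaussian noise is equivalent to convergence with probability one for all regressions and noises satisfying C1–C3. In Theorems 3–5, knowledge of the trend is not needed either. These statements concern convergence only. We have not obtained rates, and the procedure of Section 2, with its infinitely many weights, is not designed for economical computation.

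Two questions are left open. When $d\ge2$, $v_n=0$ and every time is observed, we have shown only that separability is sufficient. In Theorem 5, the gain sequence that defeats a trend is constructed from that trend, and we have not decided whether (iii) is necessary for one prescribed sequence such as $a_n=1/n$.

## REFERENCES

[1] AKIN, E. (1993). *The General Topology of Dynamical Systems.* Amer. Math. Soc., Providence.

[2] BELITSER, E. and SERRA, P. (2013). Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325.

[3] BLACKWELL, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** 1–8.

[4] BLOCK, L. and FRANKE, J. E. (1983). The chain recurrent set for maps of the interval. *Proc. Amer. Math. Soc.* **87** 723–727.

[5] CATONI, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1148–1185.

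[6] CHEN, H.-F. and UOSAKI, K. (1998). Convergence analysis of dynamic stochastic approximation. *Systems Control Lett.* **35** 309–315.

[7] DEMBO, A. and PERES, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* **22** 106–117.

[8] DUPAČ, V. (1965). A dynamic stochastic approximation method. *Ann. Math. Statist.* **36** 1695–1702.

[9] FREUND, Y., SCHAPIRE, R. E., SINGER, Y. and WARMUTH, M. K. (1997). Using and combining predictors that specialize. *Proc. 29th ACM Symp. Theory of Computing* 334–343.

[10] GLASNER, E. and MEGRELISHVILI, M. (2006). Hereditarily non-sensitive dynamical systems and linear representations. *Colloq. Math.* **104** 223–283.

[11] HALL, E. C. and WILLETT, R. M. (2013). Dynamical models and tracking regret in online convex programming. arXiv:1301.1254.

[12] JANKOVÁ, K. and SMÍTAL, J. (1986). A characterization of chaos. *Bull. Austral. Math. Soc.* **34** 283–292.

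[13] LALLEY, S. P. (1999). Beneath the noise, chaos. *Ann. Statist.* **27** 461–479.

[14] LALLEY, S. P. and NOBEL, A. B. (2006). Denoising deterministic time series. arXiv:nlin/0604052.

[15] LI, J. (2010). Chaos and entropy for interval maps. arXiv:1007.3059.

[16] LI, T.-Y. and YORKE, J. A. (1975). Period three implies chaos. *Amer. Math. Monthly* **82** 985–992.

[17] MARTENS, M., DE MELO, W. and VAN STRIEN, S. (1992). Julia–Fatou–Sullivan theory for real one-dimensional dynamics. *Acta Math.* **168** 273–318.

[18] MCGOFF, K. and NOBEL, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* **48** 2031–2054.

[19] MISIUREWICZ, M. and SMÍTAL, J. (1988). Smooth chaotic maps with zero topological entropy. *Ergodic Theory Dynam. Systems* **8** 421–424.

[20] RICHESON, D. and WISEMAN, J. (2008). Chain recurrence rates and topological entropy. *Topology Appl.* **156** 251–261.

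[21] ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

[22] RUPPERT, D. (1979). A new dynamic stochastic approximation procedure. *Ann. Statist.* **7** 1179–1195.

[23] SMÍTAL, J. (1986). Chaotic functions with zero topological entropy. *Trans. Amer. Math. Soc.* **297** 269–282.

[24] UOSAKI, K. (1974). Some generalizations of dynamic stochastic approximation processes. *Ann. Statist.* **2** 1042–1048.

[25] VOVK, V., TAKEMURA, A. and SHAFER, G. (2005). Defensive forecasting. *Proc. Tenth Internat. Workshop on Artificial Intelligence and Statistics* 365–372.
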